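# The Cost of the Unobserved Past in Seasonal FIEGARCH Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts for a seasonal FIEGARCH process depend on infinitely many shocks that precede the sample. We ask how much predictive log-likelihood the best forecaster loses over $n$ observations by not knowing them, and we find the exact asymptotics. Under a mean square stability condition, the loss for the returns is $sd^2\ln^3n/(6\pi^2)$ when volatility responds to shocks through leverage alone. It falls to an explicit multiple of $\ln n$ when a size effect is present. If the volatility itself is observed, the two orders are exchanged: a size effect raises the loss to $s\ln^3n/(24\pi^2)$. The logarithmic laws extend the Gaussian Fisher–Hartwig exponent $d^2$ to nonlinear, non-Gaussian processes.

## Introduction

The seasonal FIEGARCH (SFIEGARCH) process of Lopes and Prass (2013) adds periodic long memory to the models of Nelson (1991) and Bollerslev and Mikkelsen (1996). Its log-variance is a fractional filter, with memory $d$ and period $s$, applied to $\theta Z_t+\gamma(|Z_t|-\mathbb E|Z_t|)$. Here $\theta$ is the leverage effect and $\gamma$ is the size effect.

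Lopes and Prass prove that the filter can be inverted from the infinite past, and they derive forecasts given all past shocks. In their application they set the pre-sample terms to zero and compare models by predictive log-likelihood. This raises a question: how much of that score is necessarily lost because the sample has a beginning? The loss equals the mutual information between the sample and the pre-sample shocks. It is a form of the predictive information of Bialek et al. (2001).

The answer is known for Gaussian series, where it is a Toeplitz determinant. Each fractional pole contributes $\frac12d^2\ln n$ (Fisher and Hartwig, 1968; Widom, 1973). Li (2006), Ding and Xiang (2016) and Feutrill and Roughan (2021) relate long memory to the divergence of such quantities. Inoue and Kasahara (2006) and Song (2026) study linear prediction from a finite past. For short memory EGARCH models, Straumann and Mikosch (2006), Sorokin (2011) and Wintenberger (2013) ask whether initial values are forgotten. We know of no published rate for the information in a long memory volatility model.

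For $J\ge1$ let
$$\Phi_d(J)=d^2+\frac1{\pi^2}\operatorname{arsinh}^2\!\big(\sqrt{J-1}\,\sin\pi d\big).$$
We prove the following asymptotic equivalents, in which $J_X$ and $J_{\rm loc}$ are explicit Fisher informations.

| Observed series | $\gamma=0$ | $\gamma\ne0$ |
|---|---|---|
| Returns (Theorem 3.1) | $\dfrac{sd^2}{6\pi^2}\ln^3n$ | $\dfrac s2\,\Phi_d(J_X)\ln n$ |
| Volatility (Theorem 4.1) | $\dfrac s2\,\Phi_d(J_{\rm loc})\ln n$ | $\dfrac{s}{24\pi^2}\ln^3n$ |

The first row requires the stability condition of Section 3. The last entry requires $\gamma\ne\pm\theta$; otherwise the information is infinite.

The exchange has a simple explanation. With a size effect, a forecaster who overestimates volatility obtains residuals that are too small, and these pull the estimate back. Most of an initial error is then hidden. Pure leverage gives no such feedback on average, so the returns reveal the past much more accurately. On the other hand, the size effect puts a jump in the density of the volatility innovations, and a jump can be located very precisely.

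Section 1 isolates the effect of the pre-sample shocks. Section 2 gives two general growth laws. Sections 3 and 4 apply them to the returns and to the volatility, and Section 5 concludes. The proofs are collected in Appendix A.

## 1. SFIEGARCH Process and Pre-sample Information

We write $L=\ln n$. The letters $C,c$ denote positive constants that do not depend on $n$. One-sided sequences are indexed by $t\ge0$ and identified with their generating functions. Their convolution is $*$, and their products are taken termwise. We put $|b|_a^2=\sum_{t=0}^n(1+t)^{2a}b_t^2$.

**Definition 1.1.** Let $\{Z_t\}_{t\in\mathbb Z}$ be i.i.d. with mean zero and variance one. An SFIEGARCH$(p,d,q)_s$ process is given by
$$X_t=\sigma_tZ_t,\qquad \ln\sigma_t^2=\omega+\sum_{k\ge0}\lambda_k\,g(Z_{t-1-k}),\qquad \lambda(z)=\frac{\alpha(z)}{\beta(z)}(1-z^s)^{-d}.$$
Here $g(z)=\theta z+\gamma(|z|-\mathbb E|Z_0|)$, and $\alpha,\beta$ are real polynomials of degrees $p,q$ with constant term one.

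Two assumptions are in force throughout.

- **(A1)** $0<d<1/2$, $(\theta,\gamma)\neq(0,0)$, and $\alpha,\beta$ have no zeros in the closed unit disk.
- **(A2)** $\mathbb EZ_0^4<\infty$, and $Z_0$ has a positive $C^1$ density $f$ with $\int(1+z^2)f'^2/f<\infty$.

Assumption (A2) covers the generalized error distributions with parameter $\nu>1$, including the Gaussian. We set
$$J_{\rm loc}=\int f'^2/f,\qquad \psi(z)=-1-zf'(z)/f(z),\qquad J_{\rm sc}=\mathbb E\psi(Z_0)^2,$$
$$\sigma_g^2=\operatorname{Var}g(Z_0),\qquad \xi_t=g(Z_t)/\sigma_g,\qquad \mu=\gamma\,\mathbb E|Z_0|,\qquad W_t=g(Z_t)+\mu .$$
Let $\tilde\lambda=1/\lambda$. Stirling's formula gives $\lambda_k=O(k^{d-1})$ and $\tilde\lambda_k=O(k^{-1-d})$.

**Definition 1.2.** Let $\mathcal F_t=\sigma(Z_j:j\le t)$, and let $I$ denote mutual information. The *pre-sample information* in the returns and in the volatility is, respectively,
$$I_n^X=I(\mathcal F_0;X_1,\dots,X_n),\qquad I_n^\sigma=I(\mathcal F_0;\sigma_2^2,\dots,\sigma_{n+1}^2).$$

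**Remark 1.1.** Suppose the parameters are known. A forecaster who sees only the sample issues densities $q_t(\cdot\mid X_1,\dots,X_{t-1})$. By the chain rule and the positivity of relative entropy,
$$I_n^X=\min_{q_1,\dots,q_n}\ \mathbb E\sum_{t=1}^n\ln\frac{\sigma_t^{-1}f(X_t/\sigma_t)}{q_t(X_t\mid X_1,\dots,X_{t-1})}.$$
This is the loss described in the Introduction. The quantity $I_n^\sigma$ has the same meaning for the volatility.

Let $Y_t=(\ln\sigma_{t+1}^2-\omega)/\sigma_g$ and $\xi^+=(0,\xi_1,\xi_2,\dots)$. Define $m^X$ and $m^\sigma$ by
$$(Y_0,Y_1,Y_2,\dots)=\lambda*(\xi^++m^X),\qquad (0,Y_1,Y_2,\dots)=\lambda*(\xi^++m^\sigma).$$
These are the errors of the truncated inverse in Theorem 1.3 of Lopes and Prass (2013). We write each $t\ge1$ as $t=s(u-1)+r$, with *day* $u\ge1$ and *hour* $r\in\{1,\dots,s\}$.

**Lemma 1.1.** *Let $m$ be $m^X$ or $m^\sigma$. Then $m=m^0+m^1$, where $m^0_0=0$ and*
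$$m^0_{s(u-1)+r}=\sum_{v\ge1}M(u,v)\,\xi_{r-sv},\qquad M(u,v)=\frac{\sin\pi d}{\pi}\,\frac{\Gamma(u-d)}{\Gamma(u)}\,\frac{\Gamma(v+d)}{\Gamma(v)}\,\frac1{u+v-1}.$$
*The sequence $m^1$ is a combination of at most $\max(p,q)+1$ deterministic sequences of order $t^{-1-d}$. Its coefficients are square-summable linear combinations of $\xi_0,\xi_{-1},\dots$.*

The formula for $M$ is a classical binomial identity. It gives $M(u,v)\asymp(v/u)^d/(u+v)$, and hence
$$\sum_vM(u,v)^2\le \frac Cu,\qquad \sum_uM(u,v)^2\le \frac Cv,\qquad \sum_{u\le T\le v}M(u,v)^2\le C. \tag{1.1}$$

## 2. Logarithmic and Cubic Growth

In both problems the past acts as a shift of independent noise. For a sequence $b$, let $U^n(b)$ be
$$\big(\operatorname{sign}Z_t,\ \omega+\sigma_g(\lambda*(\xi^++b))_{t-1}+\ln Z_t^2\big)_{1\le t\le n}\qquad\text{or}\qquad(\xi_t+b_t)_{1\le t\le n},$$
for the returns and the volatility respectively. Let $P_b=P_b^n$ be its law. For a random sequence $y$ independent of $(Z_t)_{t\ge1}$, put $\mathcal I_n(y)=I(y;U^n(y))$. Then $I_n^X$ and $I_n^\sigma$ both have the form $\mathcal I_n(m)$.

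If $y$ and $y'$ are independent, the chain rule gives
$$\mathcal I_n(y+y')=\mathcal I_n(y')+I\big(y;U^n(y+y')\big). \tag{2.1}$$
The last term is non-decreasing in $n$. It is at most $I(y;U^n(y+y')\mid y')=\mathcal I_n(y)$. Thus $\mathcal I_n$ is monotone and subadditive under independent sums, as in Kaimanovich and Vershik (1983).

We shall bound information by covering and testing arguments, in the tradition of Haussler and Opper (1997) and Yang and Barron (1999). A *$\tau$-code of size $N$* for $y$ is a random sequence $\hat y$ with at most $N$ values, such that $(y,\hat y)$ is independent of the noise and $\mathbb E\,\mathrm{TV}(P_y,P_{\hat y})\le\tau$. Here TV is total variation distance.

For a centered random element $y$ of a Hilbert space, let $\varsigma_1^2\ge\varsigma_2^2\ge\cdots$ be its covariance eigenvalues. Put
$$e_k(y)^2=\sum_{i>k}\varsigma_i^2=\min_{\dim E\le k}\mathbb E\operatorname{dist}(y,E)^2 .$$

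**Lemma 2.1.** *Let $0<\tau\le1/4$.*

**i)** *For any measurable family $\{P_b\}$, suppose that $\hat y_l$ is a $\tau_l$-code of size $N_l$ for each $l\ge0$, where $\tau_l=2^{-l}\tau$. Then*
$$|\mathcal I_n(y)-\mathcal I_n(\hat y_0)|\le C\sum_{l\ge0}\tau_l\ln(N_l/\tau_l).$$

**ii)** *If $k\ge1$ and $e_k(y)\le\tau$, there is a function $\hat y$ of $y$ with $\mathbb E\min(1,\|y-\hat y\|)\le3\tau$, whose number $N$ of values satisfies*
$$\ln N\le\sum_i\ln^+\varsigma_i+Ck\ln(2k/\tau).$$

The next lemma is the rational approximation method for Cauchy matrices, in the form we need (see Beckermann and Townsend, 2017).

**Lemma 2.2.** **i)** *Let $R$ be a real rational function of degree $k$, and put $x=u-\frac12$, $y=v-\frac12$. On rows with $R(x)$ finite and columns with $R(-y)\ne0$, the matrix $M(u,v)\{1-R(x)/R(-y)\}$ has rank at most $k$.*

**ii)** *For every $\epsilon>0$ there are $\varrho,C>0$ with the following property. For all $0<x_0\le x_1$, some $R$ of degree at most $(1+\epsilon)\varrho\pi^{-2}\ln(x_1/x_0)+C$ satisfies*
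$$|R(x)/R(-y)|\le e^{-\varrho},\qquad x\in[x_0,x_1],\quad y>0 .$$

For $\phi:(0,\infty)\to\mathbb R^s$, define $b^T[\phi]$ by $b^T[\phi]_0=0$ and $b^T[\phi]_{s(u-1)+r}=T^{-1/2}\phi_r(u/T)$. Let $\mathbb W$ be white noise on $L^2((0,\infty);\mathbb R^s)$.

**Proposition 2.1.** *Suppose that the laws $P_b$ are mutually absolutely continuous and that two conditions hold for some $J\ge1$.*

- **(R1)** $\mathrm{TV}(P_b,P_{b'})\le C|b-b'|_0$.
- **(R2)** *Let $T\to\infty$ and $n/(sT)\to H\in(0,\infty]$. Under $P_0$, the process $\ln(dP_{b^T[\phi]}/dP_0)$, indexed by $\phi\in C_c((0,H);\mathbb R^s)$, converges in finite-dimensional distributions to $\sqrt J\,\mathbb W(\phi)-\frac J2\|\phi\|^2$.*

*Then $\mathcal I_n(m)\sim\frac s2\Phi_d(J)\ln n$.*

**Proposition 2.2.** **i)** *If $a>0$ and $\mathrm{TV}(P_b,P_{b'})\le C|b-b'|_a$, then*
$$\limsup \mathcal I_n(m)/L^3\le sa^2/(6\pi^2).$$
*Moreover, some function $m^*$ of $m$ takes $e^{O(L^3)}$ values and satisfies $|m-m^*|_a\to0$ in probability.*

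**ii)** *Let $0<a<1/2$, and let $\xi_0$ have a bounded density. Suppose that $\hat m$ is a function of $U^n(m)$ and of an auxiliary variable $\Xi$ with $e^{o(L^3)}$ values. Suppose also that, for every $\epsilon>0$,*
$$L^2\sum_{n^\epsilon\le t\le n}t^{-1}\,\mathbf 1\{|\hat m_t-m_t|>t^{-1/2-a}\}\to0\quad\text{in probability}. \tag{2.2}$$
*Then $\liminf\mathcal I_n(m)/L^3\ge sa^2/(6\pi^2)$.*

## 3. Information in the Returns

An error in the volatility changes the residual, which in turn changes later volatilities. The transfer function of this loop is
$$G(z)=\sum_{k\ge1}G_kz^k=\frac{\sigma_g\,z\lambda(z)}{2+\mu z\lambda(z)},\qquad\text{and we put}\quad \kappa=\sum_kG_k^2 .$$

**Condition S.** The function $2+\mu z\lambda(z)$ has no zero with $|z|\le1$ and $z^s\ne1$, and $\kappa<1$.

For the short memory filter $\lambda(z)=1/(1-\beta_1z)$, this reduces to the moment condition $\mathbb E(\beta_1-W_0/2)^2<1$ of Wintenberger (2013).

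**Theorem 3.1.** *Assume Condition S.*

**i)** *If $\gamma\ne0$, then*
$$I_n^X\sim\frac s2\,\Phi_d(J_X)\ln n,\qquad\text{where}\quad J_X=\frac{\sigma_g^2J_{\rm sc}}{\mu^2(1-\kappa)}.$$

**ii)** *If $\gamma=0$, then*
$$I_n^X\sim\frac{sd^2}{6\pi^2}\ln^3n .$$

Integration by parts gives $\mu=\mathbb E\,g(Z_0)\psi(Z_0)$, so $J_X>1$ by the Cauchy–Schwarz inequality. The constant in i) therefore always exceeds the Gaussian value $sd^2/2$, even for Gaussian shocks. The constant in ii) does not depend on $\theta$, $\alpha$, $\beta$ or $f$.

**Remark 3.1.** If $\gamma=0$, Condition S says exactly that $\operatorname{Var}(\ln\sigma_t)<1$, whatever the period. If $\gamma\neq0$, it also restricts the period.

- It fails for even $s$, because $z\lambda(z)$ then maps $(-1,1)$ onto $\mathbb R$.
- It holds for odd $s$ when $p=q=0$, $d<2/s$, $\gamma>0$ and $(\theta,\gamma)$ is small. Indeed, wherever $z\lambda(z)$ is large its argument stays away from $\pi$. So $|2+\mu z\lambda(z)|\ge c$ uniformly in small $\mu>0$, and $\kappa=O(\sigma_g^2)$.

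**Example 3.1.** Let $s=1$ and $p=q=0$. At $z=e^{ix}$, $0<x\le\pi$, the function $z\lambda(z)$ has argument $x+d(\pi-x)/2$ and modulus $(2\sin\frac x2)^{-d}$. The argument is at most $\pi/2$ for $x\le\pi/3$, and the modulus is at most one otherwise. By the Poisson formula, $\operatorname{Re}z\lambda(z)\ge-1$ in the disk.

For $0<\mu<2$ it follows that $\kappa\le\operatorname{Var}(\ln\sigma_t^2)/(2-\mu)^2$. Condition S thus holds whenever $\gamma>0$ and $\mu+\operatorname{Var}(\ln\sigma_t^2)^{1/2}<2$.

Take Gaussian shocks and the values $\theta=-0.25$, $\gamma=0.24$, $d=0.35$ from Example 1.1 of Lopes and Prass (2013), but with $s=1$. Then $\kappa<0.04$ and $0.29<\Phi_d(J_X)<0.30$, whereas $d^2=0.1225$.

## 4. Information in the Volatility

No stability condition is needed in this section.

**Theorem 4.1.** **i)** *If $\gamma=0$, then $I_n^\sigma\sim\frac s2\Phi_d(J_{\rm loc})\ln n$.*

**ii)** *If $\gamma\ne0$ and $\gamma\ne\pm\theta$, then $I_n^\sigma\sim\dfrac{s}{24\pi^2}\ln^3n$.*

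**iii)** *If $\gamma=\pm\theta$, then $I_n^\sigma=\infty$ for every $n\ge1$.*

Part i) applies to the SARFIMA process $\lambda(\mathcal B)Z_t$, where $\mathcal B$ is the backward shift. For Gaussian shocks $J_{\rm loc}=1$, and we recover the Fisher–Hartwig constant $sd^2/2$. In part ii) only the period survives in the leading term.

The same laws describe the dependence between adjacent blocks of observations.

**Corollary 4.1.** *Under Condition S,*
$$I(X_1,\dots,X_n;\,X_{n+1},\dots,X_{2n})\sim I_n^X .$$
*If $\gamma\ne\pm\theta$, the same holds with $\sigma_t^2$ and $I_n^\sigma$ in place of $X_t$ and $I_n^X$.*

## 5. Conclusions

In the cases treated here, the loss caused by the unobserved past grows like $\ln n$ or like $\ln^3n$. The size effect decides which order occurs, and it decides in opposite ways for the returns and for the volatility. Second order theory does not detect the distinction, since the autocorrelations of $\ln\sigma_t^2$ do not depend on $(\theta,\gamma)$.

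These are first order results for the cumulative loss, without finite-sample error bounds. We make no claim about the returns when Condition S fails, which includes even periods with $\gamma\ne0$.

## Appendix A: Proofs

We use four published results.

**(E1)** (Grenander and Szegő, 1958, Chapter 8.) Let $S\ge0$ be a Schwartz function, and let $T_\ell$ be the compression to $L^2(0,\ell)$ of the Fourier multiplier $S$. Then $\ell^{-1}\ln\det(1+T_\ell)\to\frac1{2\pi}\int\ln(1+S)$ as $\ell\to\infty$.

**(E2)** (Rudelson and Vershynin, 2015.) Suppose a random vector has independent coordinates with densities bounded by $K$. Its orthogonal projection on any $k$-dimensional subspace has density at most $(CK)^k$, with $C$ absolute.

**(E3)** (Swensen, 1985; Drost et al., 1997.) Let the densities $\{f_\delta\}$ be differentiable in quadratic mean at $f_0=f$, with score $\dot\ell$ and information $j$. Let $(\delta_t)$ be a predictable array with $\max_t|\delta_t|\to0$ and $\sum_t\delta_t^2\to v$ in probability, where $v$ is constant. Then
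$$\sum_t\ln\frac{f_{\delta_t}}{f}(Z_t)=\sum_t\delta_t\dot\ell(Z_t)-\frac{jv}2+o_P(1),\qquad \sum_t\delta_t\dot\ell(Z_t)\Rightarrow N(0,jv).$$
Under (A2), this applies to the location and scale families of $f$.

**(E4)** (Rio, 2009.) Martingale differences satisfy $\|\sum D_j\|_{\mathfrak p}^2\le(\mathfrak p-1)\sum\|D_j\|_{\mathfrak p}^2$ in $L^{\mathfrak p}$, for $\mathfrak p\ge2$.

### Proof of Lemma 1.1

Let $V_t=(1-\mathcal B^s)^{-d}\xi_t$. Since $\beta(\mathcal B)Y_t=\alpha(\mathcal B)V_t$,
$$\beta(z)\sum_{t\ge1}Y_tz^t=\alpha(z)\sum_{t\ge1}V_tz^t+Q(z).$$
Here $Q$ has degree at most $\max(p,q)$, and its coefficients are finite combinations of $Y_j,V_j$ with $j\le0$. For $m^X$, add $Y_0\beta(z)$ to both sides and absorb it into $Q$.

Multiply by $(1-z^s)^d/\alpha(z)$. The last term becomes $m^1(z)=Q(z)(1-z^s)^d/\alpha(z)$, which has the stated form. The other term becomes $\xi^++m^0$, with
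$$M(u,v)=\sum_{i=0}^{u-1}a_i\pi_{u+v-1-i},$$
where $a_i$ and $\pi_i$ are the coefficients of $(1-z)^d$ and $(1-z)^{-d}$.

This array is determined by $M(1,v)=\pi_v$ and $M(u+1,v)-M(u,v+1)=a_u\pi_v$. The stated expression satisfies both relations, by the reflection formula for $\Gamma$. ∎

### Proof of Lemma 2.1

**i)** Let $V$ take $N$ values, and suppose that the laws of $(V,U)$ and $(V,U')$ are within $\epsilon\le1/2$ in total variation. Couple them so that $\mathbb P(U\ne U')\le\epsilon$. Conditioning on the indicator of this event gives the usual continuity bound
$$|I(V;U)-I(V;U')|\le h_2(\epsilon)+\epsilon\ln N\le C\epsilon\ln(N/\epsilon),$$
where $h_2$ is binary entropy. Taking $V=(\hat y_l,\hat y_{l+1})$ yields
$$|\mathcal I_n(\hat y_{l+1})-\mathcal I_n(\hat y_l)|\le C\tau_l\ln(N_lN_{l+1}/\tau_l).$$

Lower semicontinuity and data processing give $\mathcal I_n(y)\le\liminf_l I(y;U^n(\hat y_l))\le\liminf_l\mathcal I_n(\hat y_l)$. Summing over $l$ proves one inequality. For the other,
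$$\mathcal I_n(y)\ge I(\hat y_0;U^n(y))\ge\mathcal I_n(\hat y_0)-C\tau\ln(N_0/\tau).$$

**ii)** Let $y_i$ be the coordinates of $y$ in the eigenbasis. Put $\hat y=0$ if $|y_i|>\varsigma_i\sqrt{k/\tau}$ for some $i\le k$, an event of probability at most $\tau$. Otherwise round the first $k$ coordinates to multiples of $\tau/k$ and discard the rest. Coordinate $i$ takes at most $3+2\varsigma_i(k/\tau)^{3/2}$ values. ∎

### Proof of Lemma 2.2

**i)** Write $R=P/Q$. The polynomial $Q(x)P(-y)-P(x)Q(-y)$ is divisible by $x+y=u+v-1$. The quotient has degree less than $k$ in $x$. All other factors in the matrix depend on one index only.

**ii)** We have $\int_0^\infty\ln\coth(t/2)\,dt=\pi^2/4$. So we can choose $0<h<w$ with
$$\varrho:=\frac4h\int_h^w\ln\coth(t/2)\,dt\ \ge\ \frac{\pi^2}{(1+\epsilon)h}.$$
Let $B(x)=\prod_i(x-p_i)/(x+p_i)$, where $\ln p_i$ runs over the points of $h\mathbb Z$ within distance $w$ of $[\ln x_0,\ln x_1]$. Its degree is at most $h^{-1}\ln(x_1/x_0)+C$.

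For $x>0$, each factor has modulus $\tanh(|\ln x-\ln p_i|/2)$. Hence $|B|\le1$ on $(0,\infty)$, and comparison with the integral gives $|B|\le e^{-\varrho/2}$ on $[x_0,x_1]$.

Choose $j$ with $2^{-j}\le e^{-\varrho}$, and put $R(x)=B(x)\{(x-x_1)(x^{-1}-x_0^{-1})\}^j$. For $x\in[x_0,x_1]$,
$$\Big|\frac{R(x)}{R(-y)}\Big|=|B(x)B(y)|\Big(\frac{x_1-x}{x_1+y}\cdot\frac{x_0^{-1}-x^{-1}}{x_0^{-1}+y^{-1}}\Big)^j .$$
The last bracket is at most one, and it is at most $1/2$ when $y\notin[x_0,x_1]$. The bound follows for all $y>0$. ∎

### Proof of Proposition 2.1

Fix an integer $A\ge2$. Let $m[T,T')$ be the part of $m$ built from the shocks $\xi_{r-sv}$ with $T\le v<T'$. Disjoint intervals give independent parts.

*Step 1: uniform codes.* Apply Lemma 2.2 i) to $m[T,AT)$ with $R(x)=(x+AT)^{-k}$. Then $|R(x)/R(-y)|\le(1-\frac1{2A})^k$. If $n\le sT$, apply it also to $m[T,\infty)$ with $R(x)=(x-T)^k$. In that case the ratio is at most $(2/3)^k$.

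By (1.1) and the finite rank of $m^1$, both vectors satisfy $e_k\le Ce^{-ck}$ in the norm $|\cdot|_0$, uniformly in $n$ and $T$. By (R1) and Lemma 2.1 ii), they have $\tau$-codes with $\ln N\le C\ln^2(1/\tau)$. Lemma 2.1 i) then gives
$$\mathcal I_n(m[T,AT))\le C_A,\qquad \mathcal I_n(m[T,\infty))\le C_0\quad\text{if }n\le sT, \tag{A.1}$$
where $C_0$ does not depend on $A$.

*Step 2: the limit of one block.* Let $\mathcal M_{H,A}:L^2(1,A)\to L^2(0,H)$ have kernel
$$k(x,y)=\frac{\sin\pi d}{\pi}\,\frac{(y/x)^d}{x+y},$$
and put $F(H,A)=\ln\det(1+J\mathcal M_{H,A}^*\mathcal M_{H,A})$. We claim that, if $T\to\infty$ and $n/(sT)\to H$, then
$$\mathcal I_n(m[T,AT))\to\tfrac s2F(H,A). \tag{A.2}$$

Identify $(b_1,\dots,b_n)$, extended by zeros, with the step function $x\mapsto\sqrt T\,(b_{s(\lceil Tx\rceil-1)+r})_{r\le s}$. This is an isometry into $L^2$. The contribution of $m^1$ to the block tends to zero in mean square.

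By dominated convergence, $TM(\lceil Tx\rceil,\lfloor Ty\rfloor)\to k(x,y)$ in $L^2((0,\infty)\times(1,A))$. Approximate $k$ by step functions and apply the central limit theorem. This shows that $m[T,AT)$ converges in law to a Gaussian element $\mathfrak m$ of $L^2$. Its $s$ components are independent, each with covariance $\mathcal M_{H,A}\mathcal M_{H,A}^*$. By Skorokhod's theorem we may assume almost sure convergence.

The rational approximation of Step 1 applies to $\mathfrak m$ as well. So there is $\hat{\mathfrak m}$ with values $\phi_1,\dots,\phi_N$ such that
$$\mathbb E\min(1,\|\mathfrak m-\hat{\mathfrak m}\|)\le C\tau,\qquad \ln N\le C\ln^2(1/\tau).$$
After a small perturbation, each $\phi_i$ lies in $C_c((0,H);\mathbb R^s)$. For large $T$, $b^T[\hat{\mathfrak m}]$ is a $C\tau$-code for $m[T,AT)$. By Lemma 2.1 i), their informations differ by at most $C\tau\ln^2(1/\tau)$. The same is true of $\mathfrak m$ and $\hat{\mathfrak m}$ in the white noise experiment $\sqrt J\phi+\mathbb W$.

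Let $\pi_i=\mathbb P(\hat{\mathfrak m}=\phi_i)$, and let $\ell_i$ be the corresponding likelihood ratios against $P_0$. The conditional entropy of $\hat{\mathfrak m}$ given the observation is
$$\mathbb E_{P_0}\sum_i\pi_i\ell_i\ln\frac{\sum_j\pi_j\ell_j}{\pi_i\ell_i}.$$
The integrand is continuous and lies between $0$ and $\ln N\sum_i\pi_i\ell_i$. By (R2) the $\ell_i$ converge jointly in law. They are uniformly integrable, because they and their limits have mean one. Hence this entropy converges to its white noise counterpart.

Finally let $\tau\to0$. The information of the Gaussian signal $\mathfrak m$ in white noise is $\frac s2F(H,A)$, which proves (A.2).

*Step 3: the determinant.* In logarithmic coordinates, $k$ becomes convolution with $\frac{\sin\pi d}{\pi}\,e^{-dw}/(2\cosh\frac w2)$. The Fourier transform of this function is $\sin\pi d/\cos\pi(d+i\tau)$. By (E1), as $A\to\infty$,
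$$\frac{F(\infty,A)}{\ln A}\to\frac1{2\pi}\int_{\mathbb R}\ln\frac{\cosh^2\pi\tau+(J-1)\sin^2\pi d}{\cosh^2\pi\tau-\sin^2\pi d}\,d\tau .$$

The integral $\frac1{2\pi}\int\ln(1+c/\cosh^2\pi\tau)\,d\tau$ equals $\pi^{-2}\operatorname{arsinh}^2\sqrt c$ for $c\ge0$, and $-\pi^{-2}\arcsin^2\sqrt{-c}$ for $-1<c<0$. To check this, differentiate in $c$ and substitute $\tanh\pi\tau$. The limit above is therefore $\Phi_d(J)$. Also,
$$0\le F(\infty,A)-F(A,A)\le J\iint_{x>A>y>0}k^2,$$
and the last integral is finite and independent of $A$.

*Step 4: summation.* Let $K=\lceil L/\ln A\rceil$. By subadditivity and (A.1),
$$\mathcal I_n(m)\le\sum_{0\le j<K}\mathcal I_n(m[A^j,A^{j+1}))+C_0 .$$
By (A.2), the terms with $\sqrt K\le j\le K-\sqrt K$ converge uniformly to $\frac s2F(\infty,A)$. The others contribute $O(\sqrt K)$.

For the lower bound, take $j$ with $n_j:=sA^{j+1}\le n$. By (2.1) and (A.1),
$$\begin{aligned}\mathcal I_n(m[A^j,\infty))-\mathcal I_n(m[A^{j+1},\infty))&\ge\mathcal I_{n_j}(m[A^j,\infty))-\mathcal I_{n_j}(m[A^{j+1},\infty))\\&\ge\mathcal I_{n_j}(m[A^j,A^{j+1}))-C_0 .\end{aligned}$$
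The last expression tends to $\frac s2F(A,A)-C_0$ as $j\to\infty$. Sum over $j$. In both bounds, divide by $L$, let $n\to\infty$, and then let $A\to\infty$. ∎

### Proof of Proposition 2.2

**i)** Fix $\epsilon>0$ and an integer $K$. Split $m^0$ into $sK$ pieces, according to the hour and to a partition of $[1,n]$ at the points $n^{i/K}$. On each piece, $x=u-\frac12$ ranges over an interval with $\ln(x_1/x_0)\le L/K+C$.

Lemma 2.2 ii) supplies a function $R$ of degree at most $D=\lceil(1+\epsilon)\varrho L/(K\pi^2)+C\rceil$. Apply Lemma 2.2 i) to its powers and use (1.1). In the norm $|\cdot|_a$, a piece from the $i$-th range satisfies
$$e_{jD}\le\exp(\ell_i-j\varrho)\quad(j\ge0),\qquad \ell_i=aiL/K+O(\ln L).$$
For this piece,
$$\sum_l\ln^+\varsigma_l\le D\sum_{j\ge0}(\ell_i-j\varrho)^+=(1+\epsilon)\frac{a^2i^2L^3}{2\pi^2K^3}+o(L^3).$$
Moreover, $e_k\le\tau$ for some $k\le CL(L+\ln\frac1\tau)$.

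Apply Lemma 2.1 ii) to each piece and to $m^1$. The latter costs only $O(L+\ln\frac1\tau)$. We obtain $\tau$-codes, which also satisfy $\mathbb E\min(1,|m-\hat m|_a)\le C\tau$, with
$$\ln N\le(1+\epsilon)\frac{sa^2L^3}{2\pi^2K^3}\sum_{i\le K}i^2+o(L^3)+CL\big(L+\ln\tfrac1\tau\big)\ln\tfrac L\tau .$$
Let $m^*$ be the code for $\tau=1/L$, and let $N_0$ be its size. Lemma 2.1 i) gives $\mathcal I_n(m)\le\ln N_0+O(L^2)$. Let $n\to\infty$, and then $K\to\infty$ and $\epsilon\to0$.

**ii)** Fix a small $\epsilon>0$. With probability tending to one, $|m^1_t|\le t^{-1/2-a}$ for all $t\ge n^\epsilon$.

Consider the nodes $x_i=\pi\sqrt{2i/a}$ that lie in $[2\epsilon L,(1-\epsilon)L]$. Their number is $k=O(L^2)$, and
$$\Sigma:=\sum_ix_i\sim\frac{aL^3}{3\pi^2}\{(1-\epsilon)^3-8\epsilon^3\}.$$
Let $E_i$ be the set of days $u$ with $|\ln u-x_i|\le L^{-2}$. For large $n$ these sets are disjoint, and $|E_i|\ge e^{x_i}L^{-2}$.

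Say that a sequence $b$ *matches* if, for each $i$ and each hour, $|b_t-m_t^0|\le2t^{-1/2-a}$ on at least half the days of $E_i$. By (2.2), $\hat m$ matches with probability tending to one. We now bound the probability that a deterministic $b$ matches.

For any $u_i,v_i\in E_i$, Cauchy's determinant formula gives
$$\begin{aligned}\det\big(M(u_i,v_j)\big)&=\prod_iM(u_i,v_i)\prod_{i<j}\frac{(u_j-u_i)(v_j-v_i)}{(u_j+v_i-1)(u_i+v_j-1)}\\&\ge c^ke^{-\Sigma}\prod_{i<j}\tanh^2\frac{x_j-x_i-2L^{-2}}2 .\end{aligned}$$
By concavity, $x_j-x_i\ge(j-i)\pi^2/(ax_j)$, which is much larger than $L^{-2}$. Also $\sum_{l\ge1}\ln\coth(lh/2)\le\pi^2/(4h)$ for every $h>0$. So the determinant is at least $\exp\{-(1+\frac a2+o(1))\Sigma\}$.

Let $M_*$ be the submatrix with rows $(u_i)$ and columns $\bigcup_iE_i$. In the Cauchy–Binet formula, keep the minors with one column in each $E_i$. This gives
$$\det(M_*M_*^\top)^{1/2}\ge\exp\{-(\tfrac12+\tfrac a2+o(1))\Sigma\}.$$

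Fix an hour, and condition on the shocks outside these columns. By (E2), the values of $m^0$ on the days $(u_i)$ have joint density at most $C^k\det(M_*M_*^\top)^{-1/2}$. The matching inequalities on these days define a box of volume $\exp\{-(\frac12+a+o(1))\Sigma\}$. They therefore hold with probability at most $\exp\{-(\frac a2-o(1))\Sigma\}$.

Now choose $u_i\in E_i$ uniformly, independently for all $i$ and all hours. If $b$ matches, all the chosen inequalities hold with probability at least $2^{-sk}$. The hours of $m^0$ are independent, so
$$\pi_*:=\sup_b\mathbb P(b\text{ matches})\le\exp\{-(\tfrac{sa}2-o(1))\Sigma\}.$$

Data processing, applied to the event that $\hat m$ matches, gives $I(m;U^n(m),\Xi)\ge(1-o(1))\ln(1/\pi_*)-\ln2$. Removing $\Xi$ costs $o(L^3)$. Let $\epsilon\to0$. ∎

### Proof of Theorem 3.1

*The likelihood ratio.* Let the data follow $P_0$. Write $e^{\delta_t}$ for the ratio between the volatility that the model $P_b$ computes from these data and the true volatility, and put $\delta_0=0$. The sequence $\delta$ is predictable, and
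$$\frac{dP_b}{dP_0}=\prod_{t=1}^n\frac{e^{-\delta_t}f(e^{-\delta_t}Z_t)}{f(Z_t)}.$$
Since $g(e^{-\delta_t}Z_t)-g(Z_t)=W_t(e^{-\delta_t}-1)$, we have $2\delta=(z\lambda)*\{\sigma_gb+W(e^{-\delta}-1)\}$. Put $\rho(x)=e^{-x}-1+x$ and substitute $W=\mu+\sigma_g\xi$ in the linear term. This gives
$$\delta=G*\{b-\xi\delta+\sigma_g^{-1}W\rho(\delta)\}. \tag{A.3}$$

The linearization of (A.3) is $w=G*b-\mathcal Kw$, where $\mathcal Kw=G*(\xi w)$. On predictable sequences use the norm $[w]^2=\sum_{t\ge1}\mathbb Ew_t^2$. Orthogonality of martingale differences gives $[\mathcal Kw]^2=\kappa[w]^2$. Hence
$$w=\sum_{j\ge0}(-\mathcal K)^j(G*b),\qquad [w]^2=\frac{\|G*b\|_{\ell^2}^2}{1-\kappa}. \tag{A.4}$$

The score of $\epsilon\mapsto P_{\epsilon b}$ at zero is $\sum_{t\le n}w_t\psi(Z_t)$, whose variance is at most $J_{\rm sc}[w]^2$. This is a shift family with a $C^1$ density, so its Fisher information does not depend on $\epsilon$. Integrating the derivative of the density along a segment gives
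$$\mathrm{TV}(P_b,P_{b'})\le C\|G*(b-b')\|_{\ell^2}, \tag{A.5}$$
where $b-b'$ may be truncated at $n$.

**i)** We have
$$G(z)=\frac{\sigma_gz\alpha(z)}{2\beta(z)(1-z^s)^d+\mu z\alpha(z)}.$$
The denominator has summable coefficients and no zero in the closed disk. By Wiener's lemma, $G\in\ell^1$. So (A.5) gives (R1). We check (R2) in two stages, with $b=b^T[\phi]$.

*The linear equation.* The function $G$ equals $\sigma_g/\mu$ at every $s$-th root of unity. Hence the sum of $G_k$ over a residue class modulo $s$ is $\sigma_g/\mu$ for the class $0$, and zero for the others. Shifting $b$ by a fixed number of days changes it by $o(1)$ in $\ell^2$. Therefore $\|G*b-(\sigma_g/\mu)b\|_{\ell^2}\to0$, and
$$[w]^2\to v:=\frac{\sigma_g^2\|\phi\|^2}{\mu^2(1-\kappa)}.$$

Define $w^{(k)}$ by keeping $k$ terms of the series in (A.4) and $k$ coefficients of $G$. Then $\sup_T[w-w^{(k)}]\to0$ as $k\to\infty$. For fixed $k$, $w_t^{(k)}$ is multilinear in a bounded number of recent shocks, with coefficients $O(T^{-1/2})$. It vanishes outside $O(T)$ indices, all of which are at most $n$ when $T$ is large.

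Thus $\sum_t\mathbb E(w_t^{(k)})^4$ and $\operatorname{Var}\sum_t(w_t^{(k)})^2$ are both $O(1/T)$. Moreover, $\min(w_t^4,1)\le16(w_t^{(k)})^4+4(w_t-w_t^{(k)})^2$. Letting $k\to\infty$, we obtain
$$\sum_{t\le n}w_t^2\to v\ \text{ in probability},\qquad \sum_t\mathbb E\min(w_t^4,1)\to0. \tag{A.6}$$

*The nonlinear equation.* Fix a small $c_0\in(0,1]$. Let $\tau$ be the first $t$ with $|\delta_t|>c_0$. The sequence $\chi_t=\mathbf 1\{t<\tau\}$ is predictable. Put
$$\Delta=G*\big(\chi\{-\xi(\delta-w)+\sigma_g^{-1}W\rho(\delta)\}\big).$$
By (A.3), $\Delta_t=\delta_t-w_t$ for $t\le\tau$. Hence
$$\chi_t|\rho(\delta_t)|\le\chi_t\delta_t^2\le2c_0|\Delta_t|+\min(4w_t^2,1).$$
Take norms over $t\le n$. Since $G\in\ell^1$, (A.6) gives $[\Delta]\le(\sqrt\kappa+Cc_0)[\Delta]+o(1)$. For small $c_0$ this forces $[\Delta]\to0$. Consequently $\mathbb P(\tau\le n)\to0$, and $\sum_{t\le n}(\delta_t-w_t)^2\to0$ in probability.

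By (E3), the log-likelihood ratio equals $\sum_{t\le n}w_t\psi(Z_t)-\frac12J_{\rm sc}v+o_P(1)$, and the sum is asymptotically $N(0,J_{\rm sc}v)$. Since $w$ is linear in $\phi$, the Cramér–Wold device gives (R2) with $J=J_X$. Proposition 2.1 completes the proof of i).

**ii)** Now $G=\sigma_gz\lambda/2$.

*Upper bound.* Let $d<a'<a<1/2$. The inequalities of Young and Hölder give
$$\|G*b\|_{\ell^2}\le\|G\|_{\ell^{1/(1-a')}}\|b\|_{\ell^{1/(1/2+a')}}\le C|b|_a .$$
Apply (A.5) and Proposition 2.2 i), and let $a\downarrow d$.

*Lower bound.* Fix $0<a<d$. We construct an estimator satisfying (2.2). Since $\kappa<1$, there are $\mathfrak p\in(2,3]$ and $c_0>0$ with
$$\kappa':=(\mathfrak p-1)e^{2c_0}\|\xi_0\|_{\mathfrak p}^2\,\kappa<1 .$$
Choose $h$, $\eta$ and an integer $k$ such that
$$\max(d,1/\mathfrak p)<h<\tfrac12,\qquad 0<\eta<\min(\tfrac12-h,\ d-a),\qquad k\eta\ge\tfrac12 .$$

Let $N=\lceil L\rceil$. For $t\le N$, let $\hat m_t$ be $m_t$ rounded to a multiple of $1/n$, or zero if $|m_t|>n^3$. These numbers form the auxiliary variable $\Xi$, which takes $e^{O(L^2)}$ values. Since $\sup_t\mathbb Em_t^4<\infty$, they satisfy $\|\hat m_t-m_t\|_{\mathfrak p}\le C/n$.

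The remaining $\hat m_t$ are computed recursively from the data. Put $\hat\xi_0=0$ and
$$\ln\hat\sigma_t^2=\omega+\sigma_g(\lambda*(\hat\xi+\hat m))_{t-1},\qquad \hat\xi_t=g(X_t/\hat\sigma_t)/\sigma_g,$$
$$S_t=(\ln X_{t+1}^2-\omega-\mathbb E\ln Z_0^2)/\sigma_g,\qquad O=\tilde\lambda*S-\hat\xi .$$
For $t>N$, let $\ell=\lfloor t^{1-\eta}\rfloor$ and $\mathsf A(z)=\ell^{-1}\sum_{j=1}^\ell z^{sj}$. Set
$$\mathsf F=1-(1-\mathsf A)^k,\qquad \hat m_t=(\mathsf F*O)_t .$$
For large $n$ this uses only the $O_j$ with $t/2\le j<t$. So $\hat m_t$ is a function of $\Xi,X_1,\dots,X_t$.

Let $\delta_t=\ln(\hat\sigma_t/\sigma_t)$, $\zeta_t=\xi_t(e^{-\delta_t}-1)$ with $\zeta_0=0$, and $\varepsilon_t=(\ln Z_{t+1}^2-\mathbb E\ln Z_0^2)/\sigma_g$. Because $\gamma=0$, we have $\hat\xi=\xi^++\zeta$. Hence $O=m-\zeta+\tilde\lambda*\varepsilon$, and
$$\begin{aligned}\delta&=G*(\hat m-m+\zeta),\\ \hat m_t-m_t&=-((1-\mathsf A)^k*m)_t+(\mathsf F*\tilde\lambda*\varepsilon)_t-(\mathsf F*\zeta)_t,\qquad t>N.\end{aligned} \tag{A.7}$$

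We bound the first two terms of the second line in $L^{\mathfrak p}$, using (E4).

- The operator $(1-\mathsf A)^k$ is an average of $k$-fold differences, with steps of at most $\ell$ days. Stirling's formula and Cauchy's estimates give $|\partial_u^kM(u,v)|\le Cu^{-k}M(u,v)$. So $m^0$ contributes at most $Ct^{-k\eta-1/2}\le C/t$. The part $m^1$ contributes at most $Ct^{-1-d}$.
- On the unit circle, $|\mathsf F|\le C\min\{1,(\ell|1-z^s|)^{-1}\}$ and $|\tilde\lambda|\le C|1-z^s|^d$. By Parseval's identity, $\|\mathsf F\|_{\ell^2}\le C\ell^{-1/2}$ and $\|\mathsf F*\tilde\lambda\|_{\ell^2}\le C\ell^{-1/2-d}$. The $\varepsilon_t$ have all moments, because $f$ is bounded and $\mathbb EZ_0^2<\infty$. So the second term is at most $C\ell^{-1/2-d}$.

Let $\tau$ be the first $t$ with $|\delta_t|>c_0$, and put $\bar\zeta_t=\zeta_t\mathbf 1\{t<\tau\}$. Define $\bar\delta$ and $\bar m$ by (A.7) with $\bar\zeta$ in place of $\zeta$, and with $\bar m_t=\hat m_t$ for $t\le N$. They agree with $\delta$ and $\hat m$ up to and including time $\tau$. The $\bar\zeta_t$ are martingale differences, and $\|\bar\zeta_t\|_{\mathfrak p}\le e^{c_0}\|\xi_0\|_{\mathfrak p}\|\bar\delta_t\|_{\mathfrak p}$.

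We show by induction that, for large $n$,
$$\|\bar\delta_t\|_{\mathfrak p}\le(N+t)^{-h},\qquad 1\le t\le n. \tag{A.8}$$
Assume this holds before time $t$. For $N<i\le t$, the third term in the second line of (A.7) at time $i$ is then at most $Ci^{-(1-\eta)/2-h}$. Together with the two bounds above, this gives
$$\|\bar m_i-m_i\|_{\mathfrak p}\le Ci^{-1/2-d+\eta}. \tag{A.9}$$
Since $G_j=O(j^{d-1})$, it follows that, uniformly in $t\le n$,
$$\|(G*(\bar m-m))_t\|_{\mathfrak p}\le CN/n+Ct^{-1/2+\eta}\mathbf 1\{t>N\}=o\big((N+t)^{-h}\big).$$

Next, $\sum_{1\le i<x}G_{x-i}^2\,i^{-2h}\sim\kappa x^{-2h}$ as $x\to\infty$. Indeed, the indices $i<x/2$ contribute $O(x^{2d-1-2h})$, and dominated convergence applies to the rest. Taking $x=N+t$ and using (E4), we get
$$\|(G*\bar\zeta)_t\|_{\mathfrak p}^2\le(\kappa'+o(1))(N+t)^{-2h}.$$
Since $\kappa'<1$, the induction closes.

By (A.8), $\mathbb P(\tau\le n)\le c_0^{-\mathfrak p}\sum_t(N+t)^{-h\mathfrak p}\to0$. By (A.9) and Chebyshev's inequality, the sum in (2.2), formed with $\bar m$, has expectation $O(n^{-2\epsilon(d-a-\eta)})$. So (2.2) holds for $\hat m$. The variable $\xi_0=\pm Z_0$ has a bounded density. Apply Proposition 2.2 ii) and let $a\uparrow d$. ∎

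### Proof of Theorem 4.1

**i)** Here $\xi_t=\pm Z_t$, so $P_b$ is a product of location families. Its Fisher information in the direction $b$ is at most $J_{\rm loc}|b|_0^2$, which gives (R1). Result (E3) with $\delta_t=\pm b_t$ gives (R2) with $J=J_{\rm loc}$. Apply Proposition 2.1.

**ii)** We have $W_0=(\gamma+\theta)|Z_0|$ on $\{Z_0>0\}$, and $W_0=(\gamma-\theta)|Z_0|$ on $\{Z_0<0\}$. Its density has bounded variation, because $\int|f'|<\infty$. At zero it has the jump
$$f(0)\Big(\frac1{\gamma+\theta}+\frac1{\gamma-\theta}\Big)=\frac{2\gamma f(0)}{\gamma^2-\theta^2}\ne0 .$$

Bounded variation gives $\mathrm{TV}(P_b,P_{b'})\le C\sum_{t\le n}|b_t-b'_t|\le C_a|b-b'|_a$ for every $a>1/2$. Proposition 2.2 i), with $a\downarrow1/2$, yields the upper bound.

Let $\varphi$ be the density of $\xi_0$. Then
$$\int\sqrt{\varphi(x)\varphi(x-y)}\,dx\le1-c\min(|y|,1).$$
For small $y$ this follows from the jump. For other $y$ it holds because the integral is continuous, is less than one, and vanishes at infinity.

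Put $D(b,b')=\sum_{t=1}^n\min(|b_t-b'_t|,1)$. Apply Markov's inequality to the square root of the likelihood ratio. Under $P_{b'}$, the likelihood of $b$ is then at least that of $b'$ with probability at most $e^{-cD(b,b')}$.

Take $m^*$ from Proposition 2.2 i) for some exponent above $1/2$. Let $\hat m$ maximize the likelihood over the $e^{O(L^3)}$ values of $m^*$. If the data followed $P_{m^*}$, a union bound would give $D(\hat m,m^*)\le CL^3$ with probability tending to one.

Both $\mathrm{TV}(P_m,P_{m^*})$ and $D(m,m^*)$ tend to zero in probability. So, for the actual data, $D(\hat m,m)\le CL^3$ with probability tending to one. For $a<1/2$, the sum in (2.2) is at most $n^{-\epsilon(1/2-a)}D(\hat m,m)$. Apply Proposition 2.2 ii) and let $a\uparrow1/2$.

**iii)** Now $\xi_1$ has an atom at $-\mu/\sigma_g$, of mass less than one. The series $m_1^\sigma=\sum_{j\ge1}\lambda_j\xi_{1-j}$ has infinitely many non-zero terms, so by Lévy's theorem its law has no atoms. The event $Y_1-m_1^\sigma=-\mu/\sigma_g$ has positive probability under the joint law of $(m_1^\sigma,Y_1)$. It has probability zero under the product of the marginals. Hence the information is infinite. ∎

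### Proof of Corollary 4.1

Let $X'$ and $X''$ be the two blocks. Since $\mathcal F_n=\mathcal F_0\vee\sigma(X')$, stationarity and the chain rule give
$$I_n^X=I(X';X'')+I(\mathcal F_0;X''\mid X'),\qquad I_{2n}^X=I_n^X+I(\mathcal F_0;X''\mid X').$$
Thus $I(X';X'')=2I_n^X-I_{2n}^X$, and $I_{2n}^X\sim I_n^X$ by Theorem 3.1. For the volatility, use the filtration generated by $\{\xi_t\}$ and Theorem 4.1. ∎
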